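\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of the Error Bound for Communication-Efficient $l_0$ Penalized Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the $l_2$ error bound of Gong and Yang for the distributed sparse regression algorithm CESDAR, and we correct its hypotheses. One identity for the surrogate fit and one comparison of missed with falsely selected coordinates yield a scalar recursion for the distributed iterates. The proof needs no coupling with a centralized algorithm and no asymptotic theory. The bound is false as originally stated: we show that it fails for small step sizes and for too many machines. We prove a version with explicit dependence on both. It gives the original constants and probability when the step size is at least $1/2$ and the local Gram matrices are close to the global one. The deterministic part also needs a condition on the local noise, which cannot be omitted. The same argument gives support recovery and an $l_\infty$ bound.
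\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:1}
Regression problems with many observations and many predictors call for methods that select variables at low computational cost. The LASSO \cite{Tib}, SCAD \cite{FL} and MCP \cite{Zha} replace the $l_0$ penalty by a continuous one, while active set methods work with it directly. Foucart \cite{Fou} analyzed hard thresholding pursuit, which alternates between selecting $T$ coordinates and fitting least squares on them. Huang et al.\ \cite{HJLL} derived such an iteration, named SDAR, from the optimality conditions of the $l_0$ problem, and bounded its error under the sparse Riesz condition. The variant ESDAR \cite{HJKL} adds a step size $\tau$.

When the observations are spread over $M$ machines, communication becomes part of the cost. Shamir et al.\ \cite{SSZ}, Wang et al.\ \cite{WKSZ} and Jordan et al.\ \cite{JLY} reduce it by minimizing a local loss corrected with the global gradient. Liu et al.\ \cite{Liu} and Lan et al.\ \cite{LLW} combine this surrogate with a sparsity constraint. Gong and Yang \cite{GY} use it inside ESDAR and call the result CESDAR. Their main result \cite[Theorem 5]{GY} asserts that CESDAR satisfies the $l_2$ bound of \cite{HJLL}, with the same constants.

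Their argument has three layers. The theory of \cite{JLY} compares the surrogate and global fits. An induction then matches the distributed and centralized active sets. Finally the theorem of \cite{HJLL} is quoted, which itself rests on a series of lemmas about coordinates entering and leaving the active set. However, that theorem concerns $\tau=1$, and a term $O_p(N^{-1/2})$ is dropped in \cite[(A.12)]{GY}. Neither gap can be closed without changing the statement.

In this paper, we replace all three layers by a direct estimate of one iteration. Since \cite[Theorem 5]{GY} is false as printed, we prove it in two corrected forms. Theorem \ref{th:gen} allows any $\tau$ and $M$, with constants that reflect them. Theorem \ref{th:main} has exactly the printed conclusions, under added hypotheses that reduce to $\tau\ge1/2$ on one machine. No result from the papers above is used in the proofs.

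Several ideas are borrowed. Tracking the missed signal, and bounding a diagonal block of the Gram matrix from below, come from \cite{HJLL}. The comparison of missed and falsely selected coordinates is the one in \cite{Fou}, whose short proof treats one machine under a restricted isometry condition of order $3T$ and gives different constants. Solving a quadratic surrogate exactly, in terms of the difference between local and global Hessians, follows \cite{SSZ}. What we add is a single inequality, \eqref{eq:key}, that covers all missed coordinates and all step sizes at once and applies to the distributed iterates themselves.

Section \ref{sec:2} recalls the algorithm, Section \ref{sec:3} states the bounds, Section \ref{sec:4} gives the counterexamples, and Section \ref{sec:5} concludes. The proofs of the theorems are in the Appendix.

\section{CESDAR algorithm}\label{sec:2}
We begin with notation. Let $S=\{1,\ldots,p\}$ and fix an integer $1\le T\le p$. The letters $U,V$ always denote subsets of $S$ with at most $T$ elements, and subscripts select subvectors and submatrices. Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm or the operator norm it induces. We write $\|v\|_{[T]}=\max_U\|v_U\|$.

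The model is
\[
y=X\beta^*+\varepsilon,\qquad X\in\mathbb R^{N\times p},\qquad A^*=\operatorname{supp}(\beta^*),\qquad s=|A^*|.
\]
The design is fixed; a random design independent of $\varepsilon$ is handled by conditioning. Machine $m$ holds $n=N/M$ rows $(y_m,X_m)$. Set
\[
l_m(\beta)=\frac{\|X_m\beta-y_m\|^2}{2n},\qquad G_m=\frac{X_m'X_m}{n},\qquad z_m=\frac{X_m'\varepsilon_m}{n},
\]
and let $l,G,z$ be their averages over $m$. Thus
\begin{equation}\label{eq:grad}
\nabla l_m(\beta)=G_m(\beta-\beta^*)-z_m .
\end{equation}
As in \cite{HJLL}, the columns of $X$ have length $\sqrt N$, so $G_{ii}=1$. The local columns need not be normalized, and we put $J_m=\operatorname{diag}(G_m)^{-1}$.

\begin{algorithm}[!ht]
\caption{CESDAR \cite{GY}}\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE $T$, a step size $\tau\in(0,1]$, and any initial vectors $\beta^{(0)},d^{(0)}$.
\FOR{$k=0,1,2,\ldots$}
\STATE Let $A=A^{(k)}$ index the $T$ largest entries of $|\beta^{(k)}+\tau d^{(k)}|$, with ties broken by a fixed rule.
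\STATE Among vectors supported on $A$, let $\tilde\beta$ minimize $l_1$, and let $\beta^{(k+1)}$ minimize $l_1(\beta)-\langle\beta,\nabla l_1(\tilde\beta)-\nabla l(\tilde\beta)\rangle$.
\STATE Let $d^{(k+1)}$ equal $0$ on $A$ and $-M^{-1}\sum_m J_m\nabla l_m(\beta^{(k+1)})$ off $A$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Algorithm \ref{alg:1} is the iteration (8)--(9) of \cite{GY}, with the surrogate as defined in \cite{JLY}. Once $A^{(k+1)}=A^{(k)}$ the iterates no longer change, so we omit the stopping rule. The weights $\sqrt{G_{ii}}$ used in \cite{GY} make the selection invariant under rescaling of columns, so $G_{ii}=1$ is a choice of units. Such a choice is implicit in \cite[Theorem 5]{GY}. Indeed, replacing $(X,\beta^*)$ by $(aX,\beta^*/a)$ divides the error by $a$, whereas the term $b_2\eta_1$ below is $O(a^{-2})$ as $a\to\infty$.
\end{remark}

\section{Theoretical Properties}\label{sec:3}
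We use the following assumptions, all taken from \cite{GY}.

\begin{assumption}\label{a:1}
$T\ge s$.
\end{assumption}

\begin{assumption}\label{a:2}
There are constants $c,\theta>0$ such that $\|G_{UU}v\|\ge c\|v\|$ for all $U$ and $v$, and $\|G_{UV}\|\le\theta$ for all disjoint $U,V$.
\end{assumption}

\begin{assumption}\label{a:3}
The entries of $\varepsilon$ are independent, and each has moment generating function at most $\exp(\sigma^2t^2/2)$ for all real $t$.
\end{assumption}

\begin{remark}
Under the sparse Riesz condition, Assumption \ref{a:2} holds with $c=c_-(T)$ and $\theta=\theta_{T,T}$ in the notation of \cite{GY}. Taking $|U|=1$ shows that $c\le1$. The parameter space, identifiability and smoothness assumptions of \cite{GY} are not needed.
\end{remark}

The noise levels in \cite{GY} are
\[
h=h_2(T)=\|z\|_{[T]},\qquad \eta_1=\sigma\sqrt{2T\log(p/\alpha)/N},\qquad \alpha\in(0,1/2).
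\]
We measure the effect of splitting the data by
\[
\delta=\max_{m,U,V}\|(G_m-G)_{UV}\|,\qquad \nu=\frac{\delta}{c-\delta},
\]
and define
\begin{equation}\label{eq:bar}
\begin{gathered}
\bar c=c-\nu(c+\delta),\qquad \bar\theta=\theta+\nu(\theta+\delta),\qquad \bar b=1+\bar\theta/\bar c,\\
\bar h=h+\nu\Big(\|z_1\|_{[T]}+\frac1M\sum_{m=1}^M\|z_m\|_{[T]}\Big).
\end{gathered}
\end{equation}
If $\delta\le c/3$, then $\nu\le1/2$ and $0<\bar c\le c-\delta\le1$. If $M=1$, then $\delta=0$ and $(\bar c,\bar\theta,\bar h)=(c,\theta,h)$. The signal missed at step $k$ is
\[
D_k=\|\beta^*_{A^*\setminus A^{(k)}}\|.
\]

\subsection{$l_2$ error bounds}

\begin{theorem}\label{th:gen}
Let Assumptions \ref{a:1} and \ref{a:2} hold, let $\delta\le c/3$, and put
\[
\Lambda=\frac1{\bar c}\Big(\sqrt2\,\bar b+\sqrt{\bar b^2+(\tau\bar c)^{-2}}\Big),\qquad \rho=\Lambda\bar\theta .
\]
(i) If $\rho<1$, then for every $\varepsilon$ and every $k\ge0$,
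\begin{equation}\label{eq:gen}
D_k\le\rho^k\|\beta^*\|+\frac{\Lambda\bar h}{1-\rho},\qquad
\|\beta^{(k+1)}-\beta^*\|\le\sqrt{1+\frac{\bar\theta^2}{\bar c^2}}\,D_k+\frac{\bar h}{\bar c}.
\end{equation}
(ii) Under Assumption \ref{a:3}, $\bar h\le(1+3\nu\sqrt M)\eta_1$ with probability at least $1-2\alpha$.
\end{theorem}

The constants of \cite[Theorem 5]{GY} are
\[
\gamma=\frac{2\theta+(1+\sqrt2)\theta^2}{c^2}+\frac{(1+\sqrt2)\theta}{c},\qquad
b_1=1+\frac\theta c,\qquad b_2=\frac{\gamma\, b_1}{(1-\gamma)\theta}+\frac1c .
\]

\begin{remark}
For $M=1$ and $\tau\ge1/2$ these constants can be read off at once, because
\[
\Lambda\le\frac1c\Big((1+\sqrt2)b_1+\frac2c\Big)=\frac\gamma\theta .
\]
So Theorem \ref{th:gen} contains the $l_2$ bound of \cite{HJLL} for sparse $\beta^*$ and extends it from $\tau=1$ to $\tau\in[1/2,1]$.
\end{remark}

For several machines, the same constants remain valid under one more assumption.

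\begin{assumption}\label{a:4}
$\tau\ge1/2$, $\delta\le c/3$, and $\nu\,(3\sqrt M+\delta/\theta)\le c/40$.
\end{assumption}

\begin{theorem}[Theorem 5 of \cite{GY}, corrected]\label{th:main}
Let Assumptions \ref{a:1}, \ref{a:2} and \ref{a:4} hold, and let $\gamma<1$.

\noindent(i) If $H$ is any number with $\bar h\le(1+c/40)H$, then for all $k\ge0$,
\begin{equation}\label{eq:main}
\|\beta^{(k+1)}-\beta^*\|\le b_1\gamma^k\|\beta^*\|+b_2H .
\end{equation}
In particular, \eqref{eq:main} holds with $H=h_2(T)$ whenever $\bar h\le(1+c/40)h_2(T)$.

\noindent(ii) Under Assumption \ref{a:3}, with probability at least $1-2\alpha$, for all $k\ge0$,
\[
\|\beta^{(k+1)}-\beta^*\|\le b_1\gamma^k\|\beta^*\|+b_2\eta_1 .
\]
(iii) On the same event,
\[
\|\beta^{(k+1)}-\beta^*\|\le(b_1+b_2)\eta_1\quad\text{for all } k\ge\log_{1/\gamma}\frac{\sqrt s\,\|\beta^*\|_\infty}{\eta_1}.
\]
\end{theorem}

\begin{remark}
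The additions to \cite[Theorem 5]{GY} are Assumption \ref{a:4} and, in (i) only, the condition on $\bar h$. The value $\tau=1/2$ used in the simulations of \cite{GY} is allowed. The other added conditions are automatic if $\delta=0$. They also hold with probability tending to one if $p,M,c,\theta$ are fixed, $n\to\infty$, and the rows (before normalization) and the errors are i.i.d.\ with finite positive variances. In that case $\delta\to0$ by the law of large numbers, and then $\bar h/h\to1$ in probability by the central limit theorem.
\end{remark}

\begin{theorem}[Theorem 7 of \cite{GY}, corrected]\label{th:supp}
Let Assumptions \ref{a:1}--\ref{a:4} hold, with $\gamma<1$ and $s\ge1$. Put $\beta_{\min}=\min_{i\in A^*}|\beta_i^*|$ and $R=\|\beta^*\|_\infty/\beta_{\min}$. Suppose that $\beta_{\min}\ge\gamma\eta_1/\{(1-\gamma)\theta\zeta\}$ for some $\zeta\in(0,1)$. Then, with probability at least $1-2\alpha$,
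\[
A^{(k+1)}\supseteq A^*\quad\text{for all } k\ge\log_{1/\gamma}\frac{\sqrt s\,R}{1-\zeta}.
\]
\end{theorem}

\subsection{$l_\infty$ error bounds}
In this subsection, $\delta$, $h$, $D_k$ and the quantities in \eqref{eq:bar} are formed with the $l_\infty$ norm and its operator norm. Let $\mu=\max_{i\ne j}|G_{ij}|$ satisfy $0<T\mu\le1/4$. Summing along rows shows that Assumption \ref{a:2} holds in this norm with $c=1-(T-1)\mu$ and $\theta=T\mu$.

\begin{theorem}\label{th:inf}
Let $T\ge s$ and $\delta\le c/3$. Put
\[
\Lambda_\infty=\max\{\bar b,1/\bar c\}+\max\{\bar b,1/(\tau\bar c)\},
\]
and suppose that $\rho_\infty=\Lambda_\infty\bar\theta<1$. Then for all $k\ge0$,
\[
\|\beta^{(k+1)}-\beta^*\|_\infty\le\rho_\infty^k\|\beta^*\|_\infty+\Big(\frac{\Lambda_\infty}{1-\rho_\infty}+\frac1{\bar c}\Big)\bar h .
\]
Under Assumption \ref{a:3}, $\bar h\le(1+3\nu\sqrt M)\sigma\sqrt{2\log(p/\alpha)/N}$ with probability at least $1-2\alpha$.
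\end{theorem}

\begin{remark}
The rate in \cite[Theorem 9]{GY} simplifies to $\gamma_\mu=\theta(3+2\mu)/c$. If $\delta=0$ and $\tau\ge1/2$, then $\Lambda_\infty\le(3+\mu)/c<\gamma_\mu/\theta<4$ and $1/c<4/3$, so the bounds stated there follow. These inequalities are strict. Hence the high-probability bounds of that theorem persist when $\delta\sqrt M$ is below a positive threshold depending only on $T$ and $\mu$.
\end{remark}

\section{Counterexamples}\label{sec:4}
In both examples the rows of $X$ are i.i.d.\ vectors of random signs with nonsingular covariance, and $\varepsilon\sim N(0,I_N)$ is independent of $X$. The columns are therefore normalized. The regularity assumptions of \cite{GY} hold, with a closed ball around $\beta^*$ as parameter space.

\begin{example}[Small step size]\label{ex:1}
Let $M=1$, $p=3$, $T=s=2$, $\beta^*=(19,1,0)'$ and $\tau\le1/10$. In each row, $x_1$ and $x_2$ are independent uniform signs. The entry $x_3$ copies $x_1$ with probability $1/10$, copies $x_2$ with probability $1/10$, and is otherwise a fresh sign. As $N\to\infty$, the best constants satisfy $c\to9/10$ and $\theta\to\sqrt2/10$, so $\gamma\to0.788\ldots<1$.

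Start from $\beta^{(0)}=0$ and $d^{(0)}=X'y/N\to(19,1,2)'$. With probability tending to one, $A^{(0)}=\{1,3\}$. Least squares on this set gives
\[
\beta^{(1)}+\tau d^{(1)}\to\tfrac1{99}\,(1880,\ 98\tau,\ 10)' .
\]
Since $98\tau<10$, the active set never changes, and the error is at least $|\beta_2^*|=1$ for all $k$. But $h$ and $\eta_1$ tend to zero. All three parts of \cite[Theorem 5]{GY} therefore fail for large $k$.
\end{example}

\begin{example}[Several machines]\label{ex:2}
Let $p=T=s=2$, let the two signs in each row be uniform with correlation $1/10$, and let $\tau$ be arbitrary. Then $A^{(k)}=S$ for all $k$, and $\gamma$ tends to a limit below $0.55$ as $n\to\infty$. The vector $v=(1,1)'/\sqrt2$ is an eigenvector of $G$ and $G_1$, with eigenvalues $\lambda$ and $\lambda_1$ tending to $11/10$. By \eqref{eq:id} below, for all $k$,
\begin{equation}\label{eq:ex}
v'(\beta^{(k+1)}-\beta^*)=\frac{v'z}{\lambda_1}+\frac{(\lambda_1-\lambda)\,v'z_1}{\lambda_1^2}.
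\end{equation}

First take $M=n^2$. Then $n\,v'z\to0$ in probability, while $\sqrt n(\lambda_1-\lambda)$ and $\sqrt n\,v'z_1$ converge jointly to independent nondegenerate normal variables. So \eqref{eq:ex} has exact order $n^{-1}=N^{-1/3}$, whereas $h$ and $\eta_1$ have order $N^{-1/2}$. With probability tending to one, all three parts of \cite[Theorem 5]{GY} fail for large $k$.

Next fix any $M\ge2$ and any such design with $\gamma<1$, $\lambda_1\ne\lambda$ and all $G_m$ invertible. Choose $\varepsilon$ with $z=0$ and $v'z_1\ne0$. Then $h=0$ but \eqref{eq:ex} is nonzero. So part (i) of \cite[Theorem 5]{GY} fails for large $k$ on an open set of noise vectors, however small $\delta$ is. The condition on $\bar h$ in Theorem \ref{th:main}(i) cannot be omitted.
\end{example}

\section{Concluding Remarks}\label{sec:5}
For least squares, splitting the data only perturbs the three quantities $c,\theta,h$ that govern one iteration. The error bounds for CESDAR therefore follow from a scalar recursion, whether or not its active sets agree with the centralized ones. The examples show that the original constants require restrictions on the step size and on the splitting. We do not claim that the numbers $1/2$ and $1/40$, or the term $\delta/\theta$, in Assumption \ref{a:4} are the best possible.

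\appendix
\section{}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Fix $k\ge0$ and write
\[
A=A^{(k)},\quad F=A^*\setminus A,\quad \beta=\beta^{(k+1)},\quad d=d^{(k+1)},\quad e=\beta-\beta^*,
\]
and $w=\bar\theta D_k+\bar h$. Off $A$, the vector $e$ equals $-\beta^*$, is supported on $F$, and has norm $D_k$.

\begin{lemma}\label{lem}
Let Assumptions \ref{a:1} and \ref{a:2} hold and let $\delta\le c/3$. Then
\[
\bar c\,\|e_A\|\le w,\qquad\text{and}\qquad \|d_U-K_{UU}\beta^*_U\|\le\bar b\,w\quad\text{for } U\subseteq S\setminus A,
\]
where $K=M^{-1}\sum_mJ_mG_m$. Moreover $\|K_{UU}v\|\ge\bar c\|v\|$ for all $U$ and $v$.
\end{lemma}

\begin{proof}
The matrix $L=(G_1)_{AA}$ satisfies $\|Lv\|\ge(c-\delta)\|v\|$, so both minimizers in Algorithm \ref{alg:1} exist and are unique. Put $r=G_{AF}\beta_F^*+z_A$ and $r_1=(G_1)_{AF}\beta^*_F+(z_1)_A$. By \eqref{eq:grad}, their normal equations are $L(\tilde\beta-\beta^*)_A=r_1$ and
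\begin{equation}\label{eq:id}
Le_A=r+(L-G_{AA})L^{-1}r_1 .
\end{equation}
Hence
\[
\bar c\|e_A\|\le\|r\|+\nu\|r_1\|\le\theta D_k+h+\nu\{(\theta+\delta)D_k+\|z_1\|_{[T]}\}\le w .
\]

Next, $J_m-I$ is diagonal with norm at most $\delta/(1-\delta)\le\nu$. Since $K-G=M^{-1}\sum_m(J_m-I)G_m$,
\[
\|(K-G)_{UV}v\|\le\nu\,(\|G_{UV}v\|+\delta\|v\|).
\]
This gives $\|K_{UU}v\|\ge\{(1-\nu)c-\nu\delta\}\|v\|=\bar c\|v\|$, and $\|K_{UV}\|\le\bar\theta$ for disjoint $U,V$. In the same way $\xi=M^{-1}\sum_mJ_mz_m$ satisfies $\|\xi\|_{[T]}\le\bar h$. By \eqref{eq:grad}, $d=\xi-Ke$ off $A$. So for $U\subseteq S\setminus A$,
\[
d_U-K_{UU}\beta_U^*=\xi_U+K_{U,F\setminus U}\beta^*_{F\setminus U}-K_{UA}e_A ,
\]
which has norm at most $\bar h+\bar\theta D_k+\bar\theta w/\bar c=\bar bw$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:gen}}]
(i) Let $u=\beta+\tau d$, which equals $\beta$ on $A$ and $\tau d$ off $A$. Let
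\[
P=A^*\setminus A^{(k+1)},\qquad Q=A^{(k+1)}\setminus A^* .
\]
Since $s\le T$ we have $|P|\le|Q|$, and the selection rule gives $\|u_P\|\le\|u_Q\|$. Since $\beta_Q^*=0$, Lemma \ref{lem} gives
\[
\|u_Q\|^2=\|e_{Q\cap A}\|^2+\tau^2\|d_{Q\setminus A}\|^2\le(\bar c^{-2}+\tau^2\bar b^2)\,w^2 .
\]
With $V=P\cap A$ and $U=P\setminus A$, the same lemma and $\bar c\le1\le1/\tau$ give
\begin{equation}\label{eq:key}
\bar cD_{k+1}\le\left\|\begin{pmatrix}\bar c\beta_V^*\\ K_{UU}\beta_U^*\end{pmatrix}\right\|
\le\left\|\begin{pmatrix}\bar c\beta_V\\ d_U\end{pmatrix}\right\|+\sqrt{1+\bar b^2}\,w
\le\frac{\|u_P\|}{\tau}+\sqrt2\,\bar bw .
\end{equation}
Therefore $D_{k+1}\le\Lambda w=\rho D_k+\Lambda\bar h$. As $D_0\le\|\beta^*\|$, the first bound in \eqref{eq:gen} follows by induction. The second follows from $\|e\|^2\le D_k^2+(w/\bar c)^2$ and the triangle inequality in $\mathbb R^2$.

(ii) We may assume $\sigma>0$. Put $Y_0=\sqrt N\|z\|_\infty/\sigma$ and $Y_m=\frac23\sqrt n\|z_m\|_\infty/\sigma$ for $1\le m\le M$. Since $G_{ii}=1$ and $(G_m)_{ii}\le4/3$, each $Y_j$ is a maximum of $2p$ variables with moment generating function at most $\exp(t^2/2)$. Thus $\mathbb E\exp(tY_j)\le2p\exp(t^2/2)$ for $t>0$. By convexity the same bound holds for the weighted average
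\[
Y=\frac{Y_0+\frac32\nu\sqrt M\,\big(Y_1+M^{-1}\sum_{m=1}^MY_m\big)}{1+3\nu\sqrt M}.
\]
For $t=\sqrt{2\log(p/\alpha)}$, Markov's inequality gives $\mathbb P(Y>t)\le2p\exp(-t^2/2)=2\alpha$. Finally, $\|v\|_{[T]}\le\sqrt T\|v\|_\infty$ gives $\bar h\le(1+3\nu\sqrt M)\,\sigma\sqrt{T/N}\,Y$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}}]
It remains only to compare constants. Let $\kappa=(1-c/40)^{-1}$, so that $\kappa^4\le(1-c/10)^{-1}\le1+c/9$. Assumption \ref{a:4} and the choice of $H$ give
\[
\bar c\ge c/\kappa,\qquad\bar\theta\le\kappa\theta,\qquad\bar h\le\kappa H .
\]
Since $4\theta/c\le\gamma<1$, the number $x=c+\theta$ lies in $[c,5/4]$. Hence $\sqrt{4+x^2}\le2+x^2/4\le2+x/3$. Using $\bar b\le\kappa^2x/c$ and $\tau\ge1/2$, we get $c^2\Lambda\le\kappa^3a$, where $a=2+(\sqrt2+1/3)x<5$. So
\[
\kappa c^2\Lambda+\kappa^2c\le\kappa^4(a+c)\le a+c+\tfrac23c\le2+(1+\sqrt2)x+c=\frac{c^2\gamma}{\theta}+c,
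\]
that is,
\begin{equation}\label{eq:cmp}
\kappa\Lambda+\frac{\kappa^2-1}{c}\le\frac\gamma\theta .
\end{equation}
In particular $\rho\le\kappa\Lambda\theta\le\gamma$, and \eqref{eq:gen} yields
\begin{equation}\label{eq:D}
D_k\le\gamma^k\|\beta^*\|+\frac{\kappa\Lambda H}{1-\gamma}.
\end{equation}
Also $1+\bar\theta^2/\bar c^2\le1+\kappa^4\theta^2/c^2\le1+2\theta/c\le b_1^2$. Thus \eqref{eq:gen} gives
\[
\|e\|\le b_1\gamma^k\|\beta^*\|+\Big(\frac{b_1}{1-\gamma}\,\kappa\Lambda+\frac{\kappa^2-1}{c}+\frac1c\Big)H .
\]
By \eqref{eq:cmp} and $b_1/(1-\gamma)\ge1$, the coefficient of $H$ is at most $b_2$. This proves (i).

Since $3\nu\sqrt M\le c/40$, Theorem \ref{th:gen}(ii) allows $H=\eta_1$ with probability at least $1-2\alpha$. This proves (ii). For $k$ as in (iii), $\gamma^k\|\beta^*\|\le\gamma^k\sqrt s\|\beta^*\|_\infty\le\eta_1$, which proves (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:supp}}]
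On the event just used, \eqref{eq:cmp} and \eqref{eq:D} give
\[
D_{k+1}\le\gamma^{k+1}\sqrt s\,R\,\beta_{\min}+\frac{\gamma\eta_1}{(1-\gamma)\theta}\le\{\gamma(1-\zeta)+\zeta\}\beta_{\min}<\beta_{\min}.
\]
Hence $A^*\setminus A^{(k+1)}$ is empty.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:inf}}]
The proof of Lemma \ref{lem} is valid without change in the $l_\infty$ norm. Since $K_{ii}=1$, it gives $|\beta_i-\beta_i^*|\le w/\bar c$ on $A$ and $|d_i-\beta^*_i|\le\bar bw$ off $A$. Define $u,P,Q$ as before. If $i\in P$, then $Q$ contains some $j$, and
\[
|\beta_i^*|-\max\{\bar b,1/\bar c\}\,w\le|\beta_i+d_i|\le\frac{|u_i|}\tau\le\frac{|u_j|}\tau\le\max\{\bar b,1/(\tau\bar c)\}\,w .
\]
Thus $D_{k+1}\le\rho_\infty D_k+\Lambda_\infty\bar h$. Since $\bar\theta/\bar c\le\rho_\infty<1$, we also have $\|e\|_\infty\le\max\{D_k,w/\bar c\}\le D_k+\bar h/\bar c$. The error bound follows by induction. The bound on $\bar h$ is proved as in Theorem \ref{th:gen}(ii), without the factor $\sqrt T$.
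\end{proof}

\end{document}
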